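# A BLIND VARIATIONAL METHOD FOR ESTIMATING POLYNOMIAL MRF UNDER UNKNOWN INVERTIBLE BLUR AND UNKNOWN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

We show that a polynomial Gibbs distribution and the degradation through which it is observed can be estimated together, without computing any Gibbs or posterior expectation. Consider a finite-range lattice field whose single-spin potential has even degree at least four, higher than that of the interactions. One realization with $n$ pixels is observed through an unknown invertible blur and stationary Gaussian noise of unknown covariance. Both kernels decay exponentially but are otherwise unspecified. We estimate the Hamiltonian, the blur (up to scale and shift) and the noise covariance with error $n^{-1/2}$ in $n$ operations, up to logarithmic factors. The bound is uniform over all phases with bounded moments and requires no mixing. We also treat iid samples from a density $e^{-H}$ on $\mathbb R^p$ with added Gaussian noise of unknown covariance. Here $H$ is any polynomial of fixed even degree at least four whose leading form has a sum-of-squares certificate of strict positivity. We give a polynomial-time, asymptotically normal estimator whose error is $n^{-1/2}$ times a polynomial in $p$ and the parameter bounds.

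*AMS subject classifications.* 62M40, 60K35, 62H12.

*Key words and phrases.* Gibbs distributions, variational estimators, score matching, blind deconvolution, incomplete data.

## 1. Introduction

Bayesian image restoration with a Markov random field (MRF) prior [12] requires the parameters of the prior, the blur and the law of the noise. Often none of these is known, and the only datum is the degraded image. The observed field is in general not Markov, and its likelihood is a ratio of two intractable partition functions. Moreover, the useful priors have phase transitions, so mixing cannot be taken for granted.

For complete data, Almeida and Gidas [1] avoided these difficulties with their *variational method* (VM), an early form of score matching [14]. Integration by parts gives linear equations whose solution is consistent in every stationary phase. For noisy data their equations are nonlinear, contain posterior expectations and require the noise law. Their theorems do not cover that case.

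Other related work falls into three groups.

(a) For partially observed Gibbs fields, maximum likelihood is consistent [8], and moment estimators are available for the noisy planar Ising model [9].

(b) Blind deconvolution has been analyzed for independent inputs [19] and for inputs with finitely many values [10]. Independent sources can be separated in polynomial time under unknown Gaussian noise [2, 6], and independence can be relaxed to restrictions on cumulants [20]. Light-tailed signals with dependent components can be deconvolved from unknown noise with independent components, at logarithmic rates [11].

(c) For exponentials of polynomials on $\mathbb R^p$, score matching has a sample complexity polynomial in $p$. See [21] for asymptotic bounds and [23] for finite-sample bounds. These results concern noiseless data.

In this paper we introduce a *blind* VM. For the polynomial fields of [1] with finite range and degree at least four, it recovers the Hamiltonian, an invertible blur and a Gaussian noise covariance from a single image (Theorem 3.1). The rate is nearly parametric, and the computation consists of two linear systems and Fourier transforms. We know of no earlier rate for this problem. For iid data, the method shows that polynomial exponential families with a certifiably positive leading form can be learned in polynomial time under Gaussian noise of unknown covariance (Theorem 3.2). In particular, noisy source separation is possible for the interacting sources of [21] (Corollary 4.1).

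The mechanism is easiest to see in finite dimensions, with exact expectations. Let $X\in\mathbb R^p$ have density proportional to $e^{-H}$. Here $H$ is a polynomial of even degree $r+1\ge4$ with $H(0)=0$, and its leading form $H^\circ$ is positive away from $0$. Write $F_i=\partial H/\partial x_i$. The VM rests on the identities

$$E[(\delta_iW)(X)]=0,\qquad \delta_iW=F_iW-\partial_iW, \tag{1.1}$$

valid for all polynomials $W$.

Let $Y=X+G$, with $G\sim N(0,\Sigma)$ independent of $X$, and put $(\mathcal TW)(x)=EW(x+G)$. The map $\mathcal T$ is a degree-preserving bijection of the polynomials. It commutes with $\partial$, and Gaussian integration by parts gives $\mathcal Ty=(x+\Sigma\partial)\mathcal T$. For a candidate $\vartheta=(H',\Sigma')$ with $\Sigma'$ symmetric, define

$$D_i^\vartheta=F_i'(y-\Sigma'\partial)-\partial_i,\qquad F_i'=\partial H'/\partial x_i. \tag{1.2}$$

This is unambiguous because the components of $y-\Sigma'\partial$ commute. With $\Gamma=\Sigma-\Sigma'$,

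$$\mathcal TD_i^\vartheta\mathcal T^{-1}=F_i'(x+\Gamma\partial)-\partial_i. \tag{1.3}$$

Hence the true parameter satisfies

$$E[(D_i^\vartheta W)(Y)]=0,\qquad 1\le i\le p,\quad \deg W\le r^2. \tag{1.4}$$

The key point is that these finitely many equations have no other admissible solution. For a differential operator $D=\sum c_{\alpha\beta}x^\alpha\partial^\beta$, define the polynomial

$$R_D=\sum c_{\alpha\beta}\,\delta^\beta(x^\alpha). \tag{1.5}$$

The $\delta_i$ commute, and (1.1) gives $E[(Dg)(X)]=E[g(X)R_D(X)]$. For the operator (1.3), $R_D$ has degree at most $r^2$. Only the terms with $|\beta|=r$ reach this degree, so the homogeneous part of degree $r^2$ is

$$(\partial_iH'^\circ)\big(\Gamma\nabla H^\circ(x)\big). \tag{1.6}$$

If (1.4) holds, the choice $W=\mathcal T^{-1}R_D$ gives $ER_D^2=0$, so $R_D=0$. The map $\nabla H^\circ$ is onto, as one sees by minimizing $H^\circ(x)-v\cdot x$. If $H'^\circ$ is positive away from $0$, then (1.6) and Euler's identity force $\Gamma=0$. Then $R_D=F_i'-F_i$, so $H'=H$. Thus *the moments of $Y$ of order at most $r(r+1)$ determine both $H$ and $\Sigma$ within this class, in every dimension*.

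Correcting polynomials for known Gaussian noise is classical [24]. Recovering a differential operator from moments goes back to [4], and testing against the residual polynomial is used for noiseless densities in [16]. For general differential equations, the number of moments needed depends on the coefficients [5]. The new observations are that the residual remains an admissible test function when the degradation is unknown, and that its leading form identifies the degradation. We make this quantitative using only the positivity of the empirical measure, bounds on its moments and the approximate validity of (1.1). Empirical moments need not converge, which is why phase transitions play no role.

Our main lattice example is the class proposed in [1],

$$H(x)=\tfrac12\sum_{i,j}J(i-j)x_ix_j+\sum_iU(x_i). \tag{1.7}$$

We take $J$ symmetric and of finite range, with arbitrary signs and strength. The polynomial $U$ has even degree at least four and a positive leading coefficient. Degree two must be excluded, since a Gaussian signal cannot be separated from unknown Gaussian noise. We do not treat non-Gaussian noise, or blurs whose transfer function vanishes. The exponents in our bounds are large, and we make no claim about practical performance.

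Section 2 fixes notation and defines the estimators. Section 3 states and proves the two theorems. Section 4 gives the application to source separation.

## 2. The blind variational method

### A. *Polynomial Gibbs distributions and degraded data*

Fix an odd integer $r\ge3$. Variables are indexed by $\mathbb Z^d$ or by $\{1,\dots,p\}$. An *operator of degree at most $m$* is a sum

$$D=\sum_{|\alpha|+|\beta|\le m}c_{\alpha\beta}x^\alpha\partial^\beta,\qquad \|D\|=\sum|c_{\alpha\beta}|<\infty,$$

with real coefficients. Polynomials are the case $\beta=0$, and they may involve infinitely many variables. We also write $\|\cdot\|$ for the $\ell^1$ norm of a kernel, $|\cdot|$ for the Euclidean norm of a coefficient vector, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

The product of two terms $x^\alpha\partial^\beta$ is a bounded sum of such terms. Hence

$$\|DD'\|\le C\|D\|\|D'\|,\qquad \|Dg\|\le C\|D\|\|g\|, \tag{2.1}$$

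where $C$ depends only on the degrees.

We say that $D$ *lives on* a set $V$ if it involves only indices in $V$. Its *truncation* to $V$ is obtained by deleting all other terms. The *symbol* of an operator of degree at most $r$ is

$$\sigma_D(x,\xi)=\sum_{|\alpha|+|\beta|=r}c_{\alpha\beta}x^\alpha\xi^\beta .$$

On $\mathbb Z^d$ we use the maximum norm and put $Q_L=\{j:|j|\le L\}$. We write $(\tau_tx)_j=x_{t+j}$ and $\tilde k(\omega)=\sum_jk_je^{\mathbf ij\cdot\omega}$. The observed field is

$$Y=k*X+G. \tag{2.2}$$

Here $G$ is a centered stationary Gaussian field, independent of $X$, with covariance $\Sigma_{ij}=s_{i-j}$. It may be degenerate. We assume the following for some $B\ge2$ and some integer $L_0$.

**(A1)** $H$ is a translation-invariant polynomial Hamiltonian. Its derivative $F_i=\partial H/\partial x_i$ lives on $i+Q_{L_0}$, and
$$F_i=\lambda x_i^r+(\text{terms of degree less than }r),\qquad \lambda\ge1/B,\quad \|F_i\|\le B.$$

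**(A2)** The law of $X$ is a Gibbs distribution for $H$. That is, the conditional density of $x_i$ given the other spins has logarithmic derivative $-F_i$. Moreover $\sup_i\|X_i\|_q<\infty$ for every $q$.

**(A3)** The blur $k$ has a convolution inverse $a$, and
$$\sum_je^{|j|/B}\big(|k_j|+|a_j|+|s_j|\big)\le B.$$
Also $\tilde a=e^\phi$ for a continuous function $\phi$ on the torus with $\phi(0)=0$.

Condition (A1) covers (1.7), and (A2) holds for the regular Gibbs distributions of [17, 1]. Stationarity of $X$ is not required.

The last part of (A3) is only a normalization. Suppose that $k$ decays exponentially and $\tilde k$ has no zeros. Then $1/\tilde k$ is analytic, so $a$ decays exponentially. A shift of $k$ removes the winding numbers of $\tilde k$, and a rescaling gives $\tilde k(0)=1$. Both changes can be absorbed into $X$.

Let $A$ denote convolution with $k$, or the identity in the iid case. Define

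$$(\mathcal TW)(x)=EW(Ax+G),\qquad \Psi D=\mathcal TD\mathcal T^{-1}.$$

Then

$$\mathcal T^{-1}g=\exp\big(-\tfrac12\partial\cdot\Sigma\partial\big)(g\circ A^{-1}), \tag{2.3}$$

where the exponential series terminates. By Gaussian integration by parts and the chain rule, $\Psi$ and its inverse are the substitutions

$$\begin{aligned}\Psi&:\ y\mapsto Ax+\Sigma A^{-T}\partial, &\quad \partial&\mapsto A^{-T}\partial,\\ \Psi^{-1}&:\ x\mapsto A^{-1}(y-\Sigma\partial), & \partial&\mapsto A^T\partial.\end{aligned} \tag{2.4}$$

They preserve degrees, and they act on symbols by the same linear substitutions. In particular, under (A1) the operator $\lambda^{-1}\Psi^{-1}\delta_i$ has symbol $\ell_i^r$, where

$$\ell_i(y,\xi)=\big(a*(y-s*\xi)\big)_i. \tag{2.5}$$

This symbol depends only on the degradation.

### B. *The method for a single image*

Let $\Lambda\subset\mathbb Z^d$ be any set of $n\ge3$ pixels. Put $L=\max(L_0,\lceil(\log n)^2\rceil)$ and $V=Q_{4L}$. We observe $Y$ on $\Lambda+V$. Define

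$$\langle W\rangle_Y=\frac1n\sum_{t\in\Lambda}W(\tau_tY),\qquad \rho(D)=\big(\langle Dy^\gamma\rangle_Y\big)_\gamma, \tag{2.6}$$

where $y^\gamma$ runs over the monomials of degree at most $r^2$ living on $V$. The vector $\rho(D)$ is linear in $D$. We therefore solve first for the operator, and only afterward for the parameters.

*Step 1.* Among the operators of degree at most $r$ living on $Q_L$, let $\hat D$ minimize

$$|\rho(D)|^2+n^{-1}|D|^2\quad\text{subject to}\quad\sigma_D(\mathbf 1,0)=1. \tag{2.7}$$

This is a least squares problem with one linear constraint.

*Step 2.* Let $\hat\sigma$ be the symmetric $r$-linear form associated with $\sigma_{\hat D}$. Let $\Omega_L$ be the group of frequencies $\frac{2\pi}{2L+1}\mathbb Z^d$ modulo $2\pi$. With $\chi_\omega=(e^{-\mathbf ij\cdot\omega})_j$, consider the points $e_\omega=(\chi_\omega,0)$ and $e'_\omega=(0,\chi_\omega)$ of $(y,\xi)$-space. For $\omega,\nu\in\Omega_L$ put

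$$b(\omega,\nu)=\hat\sigma(e_\omega,e_\nu,e_{-\omega-\nu},e_0,\dots,e_0),\qquad b'(\omega)=\hat\sigma(e'_\omega,e_{-\omega},e_0,\dots,e_0).$$

Note that $b(0,0)=1$. Define $\log b$ by summing the principal logarithms of successive ratios along fixed nearest-neighbor paths from $(0,0)$. Set

$$\hat\phi(\omega)=\frac1{|\Omega_L|}\sum_{\nu\in\Omega_L}\big[\log b(\omega,\nu)-\log b(0,\nu)\big]. \tag{2.8}$$

Let $\hat a,\hat k,\hat s$, supported on $Q_L$, be the real parts of the inverse discrete Fourier transforms of

$$e^{\hat\phi(\omega)},\qquad e^{-\hat\phi(\omega)},\qquad -b'(\omega)/b(\omega,0).$$

This step adapts bispectral deconvolution [19]. The symbol replaces the bispectrum, which does not factor when the input is dependent.

*Step 3.* Define $\hat{\mathcal T}^{-1}$ by (2.3), with $\hat a,\hat s$ in place of $a,s$. Let $\hat F$ be the polynomial of degree at most $r$ living on $Q_{L_0}$ that solves

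$$\big\langle\hat{\mathcal T}^{-1}(\hat Fx^\gamma-\partial_0x^\gamma)\big\rangle_Y=0 \tag{2.9}$$

for all monomials $x^\gamma$ of degree at most $r$ living on $Q_{L_0}$. These are variational equations as in [1], with corrected moments. The polynomial $\hat F$ estimates $F_0$, which determines the local characteristics.

If any step here or in the next subsection is undefined, the estimators are set to zero.

### C. *The method for iid data*

We now observe $n$ independent copies of $Y=X+G\in\mathbb R^p$, as in the Introduction. The leading form need not be diagonal. We assume, for some $B\ge2$:

**(B)** $H$ has degree $r+1$, $H(0)=0$, $\|H\|\le B$ and $|\Sigma_{ij}|\le B$. The form $H^\circ(x)-B^{-1}|x|^{r+1}$ is a sum of squares of polynomials.

Let $V=\{1,\dots,p\}$, let $\langle\cdot\rangle_Y$ be the sample average, and define $\rho(D)$ as in (2.6). Write $\rho(\vartheta)=(\rho(D_i^\vartheta))_{i\le p}$ and $\vartheta_0=(H,\Sigma)$. Candidates always satisfy $\deg H'\le r+1$ and $H'(0)=0$.

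We solve $\rho(\vartheta)\approx0$ by a moment relaxation [15]. This follows the principle that a sum-of-squares proof of identifiability yields an algorithm [3]. Let $w(x)$ be the vector of monomials of degree $(r+1)/2$. Parametrize candidates $\vartheta(u)$ by $u=(Z,h,\Sigma')$, where $Z$ is a square matrix, $\deg h\le r$, $h(0)=0$, and

$$H'(x)=B^{-1}|x|^{r+1}+|Zw(x)|^2+h(x). \tag{2.10}$$

The coefficients of $D_i^{\vartheta(u)}$ are polynomials in $u$ of degree at most $\kappa=r+2$.

Consider linear functionals $\mathcal L$ on the polynomials in $u$ of degree at most $2\kappa$, with $\mathcal L1=1$ and $\mathcal L(f^2)\ge0$ whenever $\deg f\le\kappa$. Choose one that minimizes, to within $1/n$,

$$\mathcal L\big(|\rho(\vartheta(u))|^2\big)+n^{-1}\sum_{|\alpha|\le\kappa}\mathcal L(u^{2\alpha}). \tag{2.11}$$

This is a semidefinite program of size polynomial in $p$. Standard Gaussian moments give a strictly feasible point, and the second term bounds the sublevel sets. It can therefore be solved to the stated accuracy in polynomial time [13].

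Put $\Sigma^{(0)}=\mathcal L(\Sigma')$. Since $\rho$ is affine in $H'$, linear least squares gives a minimizer $H^{(0)}$ of $|\rho(H',\Sigma^{(0)})|$. Starting from $\vartheta^{(0)}=(H^{(0)},\Sigma^{(0)})$, perform the Gauss–Newton steps

$$\vartheta^{(j+1)}=\vartheta^{(j)}-\rho'(\vartheta^{(j)})^+\rho(\vartheta^{(j)}), \tag{2.12}$$

where $\rho'$ is the Jacobian and $+$ denotes the pseudoinverse. The estimator is $\hat\vartheta=\vartheta^{(r)}$.

## 3. Rates of convergence and asymptotic normality

### 3.1. *Main results*

**THEOREM 3.1** (Single image). *Assume* (A1)–(A3), *and let*
$$\mathcal E=\|\hat F-F_0\|+\|\hat k-k\|+\|\hat s-s\|.$$
*For every window $\Lambda$ with $n\ge3$ pixels and every $q\ge2$,*

$$\|\min(\mathcal E,1)\|_q\le C_q\frac{(\log n)^c}{\sqrt n}. \tag{3.1}$$

*Here $c$ depends only on $r,d$, and $C_q$ only on $q,r,d,L_0,B$. The estimators require $O(n(\log n)^c)$ arithmetic operations and evaluations of elementary functions.*

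REMARK 3.1.1. The constants do not depend on the Gibbs distribution. Thus (3.1) holds at critical points, for mixtures of phases and for nonstationary phases. The estimators use $r$ and $L_0$, but not $B$.

REMARK 3.1.2. Taking $q=4$ and applying the Borel–Cantelli lemma gives strong consistency along any sequence of windows of strictly increasing size. The power $n^{-1/2}$ cannot be improved, since the model contains regular iid exponential families.

**THEOREM 3.2** (iid data). *Assume* (B). *For all $n$ and all $q\ge2$,*

$$\big\|\min(|\hat\vartheta-\vartheta_0|,1)\big\|_q\le C_q\frac{(pB)^c}{\sqrt n}, \tag{3.2}$$

*where $c$ depends only on $r$, and $C_q$ only on $q,r$. For fixed $p$ and $\vartheta_0$, the matrix $\Theta=E\rho'(\vartheta_0)$ has full column rank, and*

$$\sqrt n(\hat\vartheta-\vartheta_0)\to_{\mathscr D}N\big(0,\Theta^+\Xi(\Theta^+)^T\big),$$

*where $\Xi$ is the covariance of $\rho(\vartheta_0)$ for one observation.*

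REMARK 3.2.1. No convexity or isoperimetric inequality is assumed, and $H$ may have exponentially many wells. The noise need not be small, diagonal or nondegenerate.

### 3.2. *A stability estimate*

Both theorems follow from Proposition 3.1 below, which we prove through three lemmas. Put $\varepsilon=n^{-1/2}$.

We use an empirical expectation $\langle\cdot\rangle_X$ of the hidden data. In the iid case it is the sample average. In the lattice case,

$$\langle g\rangle_X=\frac1n\sum_{t\in\Lambda}g(X^{(t)}),$$

where $X^{(t)}$ equals $\tau_tX$ on $Q_{5L}$ and is zero elsewhere. In both cases it is the expectation under a probability measure.

Let $M$ be the smallest number with $M\ge\max(|V|,(r+1)B)$ such that, for all $|\gamma|\le2r^3$,

$$|\langle x^\gamma\rangle_X|\le M, \tag{3.3a}$$

$$|\langle\delta_ix^\gamma\rangle_X|\le M\varepsilon\qquad(i\in V), \tag{3.3b}$$

$$|\langle y^\gamma\rangle_Y-\langle\mathcal Ty^\gamma\rangle_X|\le M\varepsilon\qquad(y^\gamma\text{ living on }V). \tag{3.3c}$$

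By linearity these bounds extend to polynomials, with an extra factor equal to the norm.

The letter $P$ denotes a quantity of the form $CM^c$, which may change from line to line. The exponent $c$ depends only on $r$. The constant $C$ depends only on $r$ in the iid case, and on $r,d,L_0,B$ in the lattice case. We shall prove pathwise that the estimation error, capped at $1$, is at most $P\varepsilon$. *We may therefore assume that $\varepsilon\le1/P$ for any of the finitely many quantities $P$ that occur*, since otherwise that bound is trivial. In particular $n$ is large.

By (2.1), (2.3) and (2.4), the maps $\mathcal T^{\pm1}$, $\Psi^{\pm1}$ and $D\mapsto R_D$ have norm at most $P$ in each bounded degree. In the lattice case their norms are at most $C$.

We also need a locality property in the lattice case. Suppose that a polynomial or operator of bounded degree and norm $1$ lives on $Q_l$. Then, for $l'\ge l$,

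$$\text{its image under }\mathcal T^{\pm1}\text{ or }\Psi^{\pm1}\text{ is within }Ce^{-(l'-l)/B}\text{ of its truncation to }Q_{l'}. \tag{3.4}$$

Indeed, every kernel in (2.3) and (2.4) has weighted norm, in the sense of (A3), at most $B^2$. One truncates each linear factor and applies (2.1). Note that $e^{-L/B}\le\varepsilon$ for large $n$.

**LEMMA 3.1.** *For every $q\ge2$, $\|M\|_q\le C_qL^c$ in the lattice case and $\|M\|_q\le C_q(pB)^c$ in the iid case. The exponent $c$ depends only on $r,d$ in the first case and only on $r$ in the second.*

PROOF. We use two standard inequalities, valid for $q\ge2$. Martingale differences satisfy
$$\Big\|\sum\zeta_t\Big\|_q\le C_q\Big(\sum\|\zeta_t\|_q^2\Big)^{1/2}$$
by [7]. If $G$ is a Gaussian vector whose covariance has operator norm at most $B$, and $\Phi$ is a polynomial, then
$$\|\Phi(G)-E\Phi(G)\|_q\le C_q\sqrt B\,\big\||\nabla\Phi(G)|\big\|_q$$
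by [22].

*Lattice case.* Integration by parts in $x_i$ gives, for every local polynomial $W$,

$$E[(\delta_iW)(X)\mid X_j,\ j\ne i]=0. \tag{3.5}$$

Let $q>r$ be even, and put $\mu=\max(1,\sup_j\|X_j\|_q)$. Taking $W=x_i^{q-r}$ and using Hölder's inequality, we get $\lambda EX_i^q\le(B+q)\mu^{q-1}$. Hence $\mu\le B(B+q)$. All moments of $X_i$ and $Y_i$ are thus bounded by constants.

The left sides of (3.3a) and (3.3b) vanish unless $x^\gamma$ lives on $Q_{5L}$. So (3.3) involves at most $CL^c$ random variables, and it suffices to bound each one. Those in (3.3a) have $L^q$ norm at most $C_q$.

For (3.3b), put $\zeta_t=(\delta_ix^\gamma)(\tau_tX)$. This depends only on the spins in $t+Q_{5L}$. Split $\Lambda$ into residue classes modulo $10L+1$. Within a class these boxes are disjoint, so by (3.5) the $\zeta_t$ are martingale differences in any order. Therefore $\|\langle\delta_ix^\gamma\rangle_X\|_q\le C_qL^d\varepsilon$.

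For (3.3c), write $y^\gamma=y_{j_1}\cdots y_{j_m}$ and regard $\Phi=\langle y^\gamma\rangle_Y$ as a function of $G$. Then

$$|\nabla\Phi|\le\frac1n\sum_{l=1}^m\Big(\sum_{t\in\Lambda}\prod_{l'\ne l}Y_{t+j_{l'}}^2\Big)^{1/2},$$

which has $L^q$ norm at most $C_q\varepsilon$. The Gaussian inequality, applied conditionally on $X$, gives $\|\Phi-E[\Phi|X]\|_q\le C_q\varepsilon$. Finally,
$$E[\Phi|X]=\frac1n\sum_{t\in\Lambda}(\mathcal Ty^\gamma)(\tau_tX).$$
By (3.4) and the moment bounds, this is within $C_q\varepsilon$ of $\langle\mathcal Ty^\gamma\rangle_X$ in $L^q$.

*Iid case.* Apply (1.1) with $W=x_i|x|^{2l}$ and sum over $i$. This gives
$$E\big[|X|^{2l}\,X\cdot\nabla H(X)\big]=(p+2l)E|X|^{2l}.$$
By (B), $x\cdot\nabla H\ge B^{-1}|x|^{r+1}-rB\max(1,|x|)^r$. As before, we obtain $\||X|\|_q\le B(rB+p+q)$ for $q=2l+r+1$. There are at most $Cp^c$ variables in (3.3). Those in (3.3b) and (3.3c) are averages of independent centered terms, so the martingale inequality finishes the proof. □

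The remaining arguments of this subsection are deterministic.

**LEMMA 3.2.** *Let $D$ live on $V$, and let $D$ and the polynomial $g$ have degree at most $r^2$. Then*
$$|\langle Dg\rangle_X-\langle gR_D\rangle_X|\le P\varepsilon\|D\|\|g\|.$$

PROOF. For polynomials $f,f'$ we have $f\,\partial_if'=f'\,\delta_if-\delta_i(ff')$. Apply this identity $|\beta|$ times to $x^\alpha\partial^\beta g$. The result is $g\,\delta^\beta(x^\alpha)$ plus $|\beta|$ terms of the form $\delta_if''$. In each of them $i\in V$, $\deg f''\le r^3+r^2$ and $\|f''\|\le P\|g\|$. Now use (3.3b). □

**LEMMA 3.3.** *Every polynomial $R$ of degree at most $r^2$ living on $V$ satisfies $\|R\|^2\le P\langle R^2\rangle_X$.*

PROOF. Put $N=\langle R^2\rangle_X^{1/2}+\varepsilon\|R\|$, and let $R^{(l)}$ be the homogeneous part of $R$ of degree $l$. Let $\beta$ be supported on $V$, with $|\beta|=l\le r^2$. Lemma 3.2, the Cauchy–Schwarz inequality and (3.3a) give

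$$|\langle\partial^\beta R\rangle_X|\le|\langle R\,\delta^\beta(1)\rangle_X|+P\varepsilon\|R\|\le PN.$$

The constant term of $\partial^\beta R$ is $\beta!$ times the coefficient of $x^\beta$ in $R$. Its other terms come from the parts $R^{(l')}$ with $l'>l$. Summing over the at most $M^l$ choices of $\beta$, we get

$$\|R^{(l)}\|\le P\Big(N+\sum_{l'>l}\|R^{(l')}\|\Big).$$

Downward induction on $l$ yields $\|R\|\le PN$. Since we may assume $P\varepsilon\le1/2$, the term $\varepsilon\|R\|$ can be absorbed on the left. □

**PROPOSITION 3.1.** *Let $D$ be any operator of degree at most $r$ in the variables $y$, living on $Q_L$ in the lattice case. Then*

$$\|R_{\Psi D}\|\le P\big(|\rho(D)|+\varepsilon|D|\big). \tag{3.6}$$

*The quantity $P$ does not depend on $D$.*

PROOF. Let $\bar D$ be the truncation of $\Psi D$ to $Q_{2L}$. Then $R=R_{\bar D}$ lives on $Q_{3L}$ and has degree at most $r^2$. Let $W$ be the truncation of $\mathcal T^{-1}R$ to $V$. In the iid case, omit both truncations. By (3.4),

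$$\|\Psi D-\bar D\|\le P\varepsilon\|D\|,\qquad \|\mathcal TW-R\|\le P\varepsilon\|R\|.$$

Write $\approx$ for equality up to $P\varepsilon\|D\|\|R\|$. Using Lemma 3.2, (3.3a) and (3.3c) in turn, we obtain

$$\langle R^2\rangle_X\approx\langle\bar DR\rangle_X\approx\langle(\Psi D)\mathcal TW\rangle_X=\langle\mathcal T(DW)\rangle_X\approx\langle DW\rangle_Y.$$

The polynomial $W$ is a combination of the test monomials in (2.6). So the last expression is at most $|\rho(D)|\,\|W\|\le P|\rho(D)|\,\|R\|$ in absolute value. Lemma 3.3 now gives $\|R\|\le P(|\rho(D)|+\varepsilon\|D\|)$. To conclude, note that $\|R_{\Psi D}-R\|\le P\varepsilon\|D\|$ and $\|D\|\le P|D|$. □

### 3.3. *Proof of Theorem 3.1*

We first identify the operators for which $R_D$ is small. We then analyze Steps 1 and 2.

**LEMMA 3.4.** *Assume* (A1). *Let $D$ have degree at most $r$, and let $c_i$ be its coefficient of $x_i^r$. Then*
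$$\Big\|D-\lambda^{-1}\sum_ic_i\delta_i\Big\|\le C\|R_D\|.$$

PROOF. Call the difference $D'$. Since $R_{\delta_i}=F_i-\delta_i(1)=0$, we have $R_{D'}=R_D$. The operator $D'$ contains no term $x_i^r$, so each of its terms $x^\alpha\partial^\beta$ has $\alpha_i<r$ for all $i$. By (A1),

$$\delta^\beta(x^\alpha)=\lambda^{|\beta|}x^{\alpha+r\beta}+(\text{terms of lower degree}).$$

By uniqueness of division with remainder, distinct terms of $D'$ give distinct monomials $x^{\alpha+r\beta}$. Let $D'_l$ be the part of $D'$ with $|\alpha|+r|\beta|=l$. Comparing the homogeneous parts of degree $l$ in $R_{D'}=R_D$ gives

$$\|D'_l\|\le C\Big(\|R_D\|+\sum_{l'>l}\|D'_{l'}\|\Big).$$

Downward induction from $l=r^2$ proves the lemma. □

**LEMMA 3.5.** *There is a summable sequence $(c_i)$ such that*

$$\Big\|\sigma_{\hat D}-\sum_ic_i\ell_i^r\Big\|\le P\varepsilon,\qquad \Big|\sum_ic_i-1\Big|\le P\varepsilon. \tag{3.7}$$

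PROOF. The operator $D_*=\lambda^{-1}\Psi^{-1}\delta_0$ has symbol $\ell_0^r$, and $\ell_i(\mathbf 1,0)=\tilde a(0)=1$ for all $i$. Truncate $D_*$ to $Q_L$ and rescale it to satisfy the constraint in (2.7). By (3.4), the resulting operator $D'$ satisfies $\|D'-D_*\|\le C\varepsilon$. For each test monomial, (3.3) gives

$$\langle D'y^\gamma\rangle_Y=\langle\mathcal TD'y^\gamma\rangle_X+O(P\varepsilon)=\lambda^{-1}\langle\delta_0\mathcal Ty^\gamma\rangle_X+O(P\varepsilon)=O(P\varepsilon).$$

The minimum in (2.7) is therefore at most $P\varepsilon^2$. It follows that $|\rho(\hat D)|\le P\varepsilon$ and $|\hat D|\le P$.

Proposition 3.1 gives $\|R_{\Psi\hat D}\|\le P\varepsilon$. By Lemma 3.4, $\Psi\hat D$ is within $P\varepsilon$ of some $\lambda^{-1}\sum c_i\delta_i$. Applying $\Psi^{-1}$ and taking symbols gives the first inequality. Evaluating at $(\mathbf 1,0)$ gives the second. □

Step 1 thus finds an uncontrolled superposition of translates of the true operator. Step 2 does not depend on the weights $c_i$, because the frequencies in $b$ and $b'$ sum to zero.

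**LEMMA 3.6.** $\|\hat a-a\|+\|\hat k-k\|+\|\hat s-s\|\le P\varepsilon$.

PROOF. By (2.5),
$$\ell_j(e_\omega)=e^{-\mathbf ij\cdot\omega}\tilde a(\omega),\qquad \ell_j(e'_\omega)=-\tilde s(\omega)\ell_j(e_\omega).$$
On vectors with entries of modulus at most $1$, the multilinear form of a homogeneous polynomial is bounded by the norm of that polynomial. Hence (3.7) gives, uniformly in the frequencies,

$$\begin{aligned}b(\omega,\nu)&=\tilde a(\omega)\tilde a(\nu)\tilde a(-\omega-\nu)+O(P\varepsilon),\\ b'(\omega)&=-\tilde s(\omega)\tilde a(\omega)\tilde a(-\omega)+O(P\varepsilon).\end{aligned}$$

Since $1/B\le|\tilde a|\le B$, we get $-b'(\omega)/b(\omega,0)=\tilde s(\omega)+O(P\varepsilon)$. We can also write $b=e^{\Phi+z}$, where
$$\Phi(\omega,\nu)=\phi(\omega)+\phi(\nu)+\phi(-\omega-\nu),\qquad |z|\le P\varepsilon,\qquad z(0,0)=0.$$

By (A3), $|\nabla\phi|\le C$. So the increments of $\Phi+z$ between neighboring grid points are at most $C/L+P\varepsilon<\pi$ in modulus. The logarithm of Step 2 is therefore exactly $\Phi+z$.

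The averages of $\phi(\nu)$ and $\phi(-\omega-\nu)$ over the group $\Omega_L$ do not depend on $\omega$. They cancel in (2.8), leaving $\hat\phi=\phi+O(P\varepsilon)$.

Thus $\tilde a,\tilde k,\tilde s$ are recovered on $\Omega_L$ to within $P\varepsilon$. The inverse discrete transforms recover the periodizations of $a,k,s$ to within $|\Omega_L|P\varepsilon$ in $\ell^1$, and $|\Omega_L|\le M$. By (A3), each periodization, viewed as a kernel on $Q_L$, is within $2Be^{-L/B}$ of the original kernel. □

PROOF OF THEOREM 3.1. Let $g$ have degree at most $2r$ and live on $Q_{L_0}$. Then $\hat{\mathcal T}^{-1}g$ lives on $V$. By (2.1), (2.3) and Lemma 3.6, it is within $P\varepsilon\|g\|$ of $\mathcal T^{-1}g$. Hence (3.3a) and (3.3c) give

$$|\langle\hat{\mathcal T}^{-1}g\rangle_Y-\langle g\rangle_X|\le P\varepsilon\|g\|.$$

The matrix of the system (2.9) is thus within $P\varepsilon$ of the Gram matrix $(\langle x^{\alpha+\gamma}\rangle_X)$. By Lemma 3.3, it has an inverse of norm at most $P$. Substituting $F_0$ for $\hat F$ in (2.9) leaves the residuals $\langle\delta_0x^\gamma\rangle_X+O(P\varepsilon)=O(P\varepsilon)$. Therefore $\|\hat F-F_0\|\le P\varepsilon$.

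Together with Lemma 3.6, this proves $\min(\mathcal E,1)\le CM^c\varepsilon$. Lemma 3.1 then gives (3.1). The data enter only through $O(L^c)$ empirical moments, each costing $O(n)$ operations. The remaining work is polynomial in $L$. □

### 3.4. *Proof of Theorem 3.2*

For a unit vector $v$, let $x_v$ minimize $H^\circ(x)-v\cdot x$. Euler's identity gives $(r+1)H^\circ(x_v)=v\cdot x_v$. Hence, by (B),

$$\nabla H^\circ(x_v)=v,\qquad |x_v|^r\le B. \tag{3.8}$$

By (3.3), the polynomial map $\rho(\vartheta)$ has coefficients bounded by $P$. Since $\Psi D_i^{\vartheta_0}=\delta_i$, we also have $|\rho(\vartheta_0)|\le P\varepsilon$.

**LEMMA 3.7.** $|\Sigma^{(0)}-\Sigma|\le P\varepsilon^{1/(r+1)}$.

PROOF. By (B), $\vartheta_0=\vartheta(u_0)$ for some $u_0=(Z_0,h_0,\Sigma)$. Let $g$ be a standard Gaussian vector. Projection on the Hermite polynomials of top degree shows that $Ef(g)^2\ge|f|^2$ for every homogeneous polynomial $f$. Thus
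$$|Z_0|^2\le E|Z_0w(g)|^2\le EH^\circ(g)\le P,$$
and $|u_0|\le P$.

Evaluation at $u_0$ is a feasible functional, and its value in (2.11) is at most $P\varepsilon^2$. The chosen $\mathcal L$ therefore satisfies

$$\mathcal L(|\rho|^2)\le P\varepsilon^2,\qquad \mathcal L(f^2)\le P|f|^2\quad(\deg f\le\kappa). \tag{3.9}$$

The second bound holds because the moment matrix of $\mathcal L$ is positive semidefinite with trace at most $P$.

Fix a unit vector $v$. Let $t(D)$ be the value at $x_v$ of the homogeneous part of $R_{\Psi D}$ of degree $r^2$. This is linear in $D$. By Proposition 3.1 and (3.8),

$$P\big(|\rho(D)|^2+\varepsilon^2|D|^2\big)-t(D)^2$$

is a nonnegative quadratic form in the coefficients of $D$. It is therefore a sum of squares of linear forms. Substituting $D=D_i^{\vartheta(u)}$ gives a sum of squares of polynomials in $u$ of degree at most $\kappa$, on which $\mathcal L$ is nonnegative.

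By (1.6), $t(D_i^{\vartheta(u)})=(\partial_iH'^\circ)(\Gamma v)$, where $\Gamma=\Sigma-\Sigma'$. Summing over $i$ and using (3.9), we obtain

$$\mathcal L\big(|\nabla H'^\circ(\Gamma v)|^2\big)\le P\varepsilon^2.$$

Also $\mathcal L(|\Gamma v|^2)\le P$ by (3.9). Now (2.10), Euler's identity and the Cauchy–Schwarz inequality for $\mathcal L$ give

$$\frac1B\mathcal L\big(|\Gamma v|^{r+1}\big)\le\mathcal L\big(H'^\circ(\Gamma v)\big)=\frac1{r+1}\mathcal L\big(\Gamma v\cdot\nabla H'^\circ(\Gamma v)\big)\le P\varepsilon.$$

Take $v$ to be the $j$th coordinate vector. Then $|\Gamma v|^{r+1}-\Gamma_{ij}^{r+1}$ is a sum of squares, so $\mathcal L(\Gamma_{ij}^{r+1})\le P\varepsilon$.

Finally, $z^{r+1}$ minus its tangent line at $z=\mathcal L\Gamma_{ij}$ is a nonnegative polynomial in one variable, hence a sum of squares. It follows that $(\mathcal L\Gamma_{ij})^{r+1}\le\mathcal L(\Gamma_{ij}^{r+1})$. Since $\mathcal L\Gamma=\Sigma-\Sigma^{(0)}$, the lemma is proved. □

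**LEMMA 3.8.** *Every direction $\dot\vartheta=(\dot H,\dot\Sigma)$ satisfies $|\dot\vartheta|\le P|\rho'(\vartheta_0)\dot\vartheta|$.*

PROOF. Let $\dot D_i$ be the derivative of $D_i^\vartheta$ at $\vartheta_0$ in this direction. Then $\rho'(\vartheta_0)\dot\vartheta=(\rho(\dot D_i))_i$ and $|\dot D_i|\le P|\dot\vartheta|$. For a polynomial $f$ we have the operator identity

$$f(x+\Gamma\partial)=e^{\partial\cdot\Gamma\partial/2}fe^{-\partial\cdot\Gamma\partial/2}=f+\nabla f\cdot\Gamma\partial+\tfrac12\operatorname{tr}(\Gamma\nabla^2f)+O(|\Gamma|^2).$$

Insert this in (1.3) and (1.5), noting that $\dot\Gamma=-\dot\Sigma$. We find $R_{\Psi\dot D_i}=\partial_iK$, where

$$K=\dot H-\tfrac12\nabla H\cdot\dot\Sigma\nabla H+\tfrac12\operatorname{tr}(\dot\Sigma\nabla^2H). \tag{3.10}$$

Proposition 3.1 gives

$$\|K-K(0)\|\le\sum_i\|\partial_iK\|\le P\big(|\rho'(\vartheta_0)\dot\vartheta|+\varepsilon|\dot\vartheta|\big).$$

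Since $2r>r+1$, the part of $K$ of degree $2r$ is $-\frac12\nabla H^\circ\cdot\dot\Sigma\nabla H^\circ$. Its value at $x_v$ is $-\frac12v\cdot\dot\Sigma v$. As $v$ is arbitrary and $\dot\Sigma$ is symmetric, $|\dot\Sigma|\le P\|K-K(0)\|$. Then (3.10) gives the same bound for $|\dot H|$. Absorbing the term $P\varepsilon|\dot\vartheta|$ completes the proof. □

PROOF OF THEOREM 3.2. The first two derivatives of $\rho$ are bounded by $P$ within distance $1$ of $\vartheta_0$. By Lemma 3.8, the least singular value of $\rho'$ is at least $1/P$ throughout a ball of radius $1/P$ about $\vartheta_0$.

Put $\varepsilon_1=\varepsilon^{1/(r+1)}$. By Lemma 3.7, the point $(H,\Sigma^{(0)})$ lies in this ball, and $|\rho(H,\Sigma^{(0)})|\le P\varepsilon_1$. Since $\rho$ is affine in $H'$, the least squares solution satisfies $|H^{(0)}-H|\le P\varepsilon_1$.

Write $\eta_j=|\vartheta^{(j)}-\vartheta_0|$, so that $\eta_0\le P\varepsilon_1$. Inside the ball, Taylor's formula and (2.12) give

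$$\vartheta^{(j+1)}-\vartheta_0=-\rho'(\vartheta^{(j)})^+\rho(\vartheta_0)+O(P\eta_j^2).$$

Thus $\eta_{j+1}\le P(\varepsilon+\eta_j^2)$, and the $r$ iterates remain in the ball. Since $2^{r-1}\ge r+1$, we have $\eta_{r-1}\le P\varepsilon$. The last step then yields

$$\hat\vartheta-\vartheta_0=-\rho'(\vartheta_0)^+\rho(\vartheta_0)+O(P\varepsilon^2). \tag{3.11}$$

In particular $\min(|\hat\vartheta-\vartheta_0|,1)\le P\varepsilon$, and Lemma 3.1 gives (3.2).

Now fix $p$ and $\vartheta_0$, and let $n\to\infty$. By Lemma 3.1, $P$ is bounded in probability, so (3.11) and Lemma 3.8 hold with probability tending to one. The law of large numbers gives $\rho'(\vartheta_0)\to\Theta$, and Lemma 3.8 shows that $\Theta$ has full column rank. By (1.4) and the central limit theorem, $\sqrt n\,\rho(\vartheta_0)\to_{\mathscr D}N(0,\Xi)$. Asymptotic normality follows from (3.11). □

## 4. Separation of dependent sources

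The polynomial-time methods of [2, 6] recover $A$ from samples of $AX+G$ when the coordinates of $X$ are independent. For the exponential family of [21], independence can be dropped.

**COROLLARY 4.1.** *Let $X\in\mathbb R^p$ have density proportional to $\exp(-\sum_ix_i^{r+1}-h(x))$, where $h$ is any polynomial with $\deg h\le r$, $h(0)=0$ and $\|h\|\le B$. Let $Y=AX+G$, where $A$ is square and $G\sim N(0,\Sigma)$ is independent of $X$. Suppose that $A$, $A^{-1}$ and $\Sigma$ have operator norms at most $B$, with $B\ge2$.*

*There are a constant $c=c(r)$ and a randomized polynomial-time procedure with the following property. For $0<\eta<1$, given $n\ge(pB/\eta)^{2c}$ independent copies of $Y$, it recovers $(A,h,\Sigma)$ to within $(pB/\eta)^cn^{-1/2}$ with probability at least $1-\eta$, up to a signed permutation of the sources.*

PROOF. The vector $AX$ has a polynomial energy $H$ with leading form $H^\circ(z)=\sum_i(a_i\cdot z)^{r+1}$, where the $a_i$ are the rows of $A^{-1}$. We first verify (B). Write $f\succeq g$ if $f-g$ is a sum of squares. With $m_i=(a_i\cdot z)^2$,

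$$p\sum_im_i^{l+1}-\Big(\sum_im_i\Big)\Big(\sum_im_i^l\Big)=\frac12\sum_{i,j}(m_i-m_j)(m_i^l-m_j^l)\succeq0.$$

Also $\sum_im_i\succeq B^{-2}|z|^2$. Induction on $l$ gives
$$H^\circ\succeq p^{-(r-1)/2}B^{-(r+1)}|z|^{r+1}.$$
So (B) holds with a power of $pB$ in place of $B$.

Let $P$ now denote a power of $pB/\eta$. By Theorem 3.2 and Markov's inequality, we obtain $H$ and $\Sigma$ to within $Pn^{-1/2}$, with probability at least $1-\eta/2$.

We recover $A$ from $H^\circ$ by simultaneous diagonalization, as in [18]. Draw independent standard Gaussian vectors $g,g'$. Then

$$\nabla^2H^\circ(g')^{-1}\nabla^2H^\circ(g)=A\operatorname{diag}(t_i^{r-1})A^{-1},\qquad t_i=\frac{a_i\cdot g}{a_i\cdot g'}. \tag{4.1}$$

Given $g'$, each $t_i\pm t_j$ with $i\ne j$ is Gaussian, with standard deviation at least $(B|a_i\cdot g'|)^{-1}$. Hence, with probability at least $1-\eta/2$,
$$|g|,|g'|\le P,\qquad |a_i\cdot g'|\ge1/P,\qquad |t_i\pm t_j|\ge1/P\quad(i\ne j).$$

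On this event the matrix (4.1) is known to within $Pn^{-1/2}$. Its eigenvalues are separated by $1/P$, and its eigenvector matrix has condition number at most $B^2$. Integrating the resolvent around each eigenvalue shows that the spectral projections are also known to within $Pn^{-1/2}$.

This gives the directions of the columns $A_i$ of $A$. Their lengths are fixed by $H^\circ(A_i)=1$. Finally, $h$ is the part of $H(Ax)$ of degree at most $r$. Each of these operations multiplies the error by at most $P$. □

## REFERENCES

[1] ALMEIDA, M. P. and GIDAS, B. (1993). A variational method for estimating the parameters of MRF from complete or incomplete data. *Ann. Appl. Probab.* **3** 103–136.

[2] ARORA, S., GE, R., MOITRA, A. and SACHDEVA, S. (2012). Provable ICA with unknown Gaussian noise, and implications for Gaussian mixtures and autoencoders. arXiv:1206.5349.

[3] BARAK, B. and STEURER, D. (2014). Sum-of-squares proofs and the quest toward optimal algorithms. In *Proceedings of the International Congress of Mathematicians, Seoul*.

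[4] BATENKOV, D. (2009). Moment inversion problem for piecewise D-finite functions. arXiv:0901.4665.

[5] BATENKOV, D. and BINYAMINI, G. (2013). Moment vanishing of piecewise solutions of linear ODEs. arXiv:1302.0991.

[6] BELKIN, M., RADEMACHER, L. and VOSS, J. (2012). Blind signal separation in the presence of Gaussian noise. arXiv:1211.1716.

[7] BURKHOLDER, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1** 19–42.

[8] COMETS, F. and GIDAS, B. (1992). Parameter estimation for Gibbs distributions from partially observed data. *Ann. Appl. Probab.* **2** 142–170.

[9] FRIGESSI, A. and PICCIONI, M. (1990). Parameter estimation for two-dimensional Ising fields corrupted by noise. *Stochastic Process. Appl.* **34** 297–311.

[10] GASSIAT, É. and GAUTHERAT, E. (1998). Identification of noisy linear systems with discrete random input. *IEEE Trans. Inform. Theory* **44** 1941–1952.

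[11] GASSIAT, É., LE CORFF, S. and LEHÉRICY, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50** 303–323.

[12] GEMAN, S. and GEMAN, D. (1984). Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Trans. PAMI* **6** 721–741.

[13] GRÖTSCHEL, M., LOVÁSZ, L. and SCHRIJVER, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

[14] HYVÄRINEN, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* **6** 695–709.

[15] LASSERRE, J. B. (2001). Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* **11** 796–817.

[16] LASSERRE, J. B. and PUTINAR, M. (2014). Reconstruction of algebraic-exponential data from moments. arXiv:1401.6831.

[17] LEBOWITZ, J. and PRESUTTI, E. (1976). Statistical mechanics of systems of unbounded spins. *Comm. Math. Phys.* **50** 195–218.

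[18] LEURGANS, S. E., ROSS, R. T. and ABEL, R. B. (1993). A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.* **14** 1064–1083.

[19] LII, K. S. and ROSENBLATT, M. (1982). Deconvolution and estimation of transfer function phase and coefficients for nonGaussian linear processes. *Ann. Statist.* **10** 1195–1208.

[20] MESTERS, G. and ZWIERNIK, P. (2022). Non-independent components analysis. arXiv:2206.13668.

[21] PABBARAJU, C., ROHATGI, D., SEVEKARI, A., LEE, H., MOITRA, A. and RISTESKI, A. (2023). Provable benefits of score matching. arXiv:2306.01993.

[22] PISIER, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206** 167–241. Springer, Berlin.

[23] SMEDIRA, D., JAYAKUMAR, A., MISRA, S., VUFFRAY, M. and LOKHOV, A. Y. (2026). Finite sample bounds for learning with score matching. arXiv:2605.14168.

[24] STEFANSKI, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* **18** 4335–4358.
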